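# A Sharp Threshold for Simulating and Optimizing Large Multi-Agent Systems at Size-Independent Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** One round of a simulation with large language model (LLM) agents costs one model call per agent, so optimizing its steady state becomes more expensive as the population grows. We determine when this growth can be avoided. Consider heterogeneous black-box agents with finitely many actions and monotone responses on an arbitrary network of bounded degree. Suppose that each agent's action forgets the initial state at rate $e^{-\psi(t)}$. If $\sum_t\psi(t)/t^2=\infty$, which includes geometric mixing at any rate, then forgetting is automatically exponential, and an exact steady-state sample of any $r$ agents takes $O(r)$ calls in expectation, whatever the population size. The cost of design optimization is then also independent of the population size. If the series converges, there are such systems, with two actions and degree two, for which estimation to accuracy $\varepsilon$ takes more calls than any power of $1/\varepsilon$. The positive result needs no weak-interaction condition, and it extends to nonmonotone systems that forget their initial state under common random numbers.

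## 1. Introduction

Wang and Zhang (2026) propose to design service systems by simulating their participants with LLMs. They model the interacting agents as a Markov chain controlled by the design, assume that it mixes geometrically, and optimize its steady-state cost. Their experiments have three agents, and they identify the query cost of large populations as an open problem. Any method that advances the whole system pays $N$ model calls per round, where $N$ is the number of agents.

A pollster would examine a few randomly chosen agents instead. The difficulty is that an agent's action depends on its neighbors' previous actions, which depend on their neighbors' actions, and so on. On a typical sparse network, the number of agents involved grows exponentially with the number of rounds traced back. Geometric mixing limits how far back one must look, but the network may grow much faster than the system forgets.

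**Example 1 (Subsidizing a green product).** Each of $N$ consumers has its own persona. In every round it reads a subsidy $\theta$ and the latest purchases of a few contacts, and then chooses a purchase level. Larger purchases by contacts make larger purchases more likely. The policymaker wants to optimize long-run welfare per consumer. The contact network is known, but the consumers can only be queried, and their peer effects may be strong.

The example raises a general question:

> *How quickly must individual agents forget the past for the steady state to be evaluated and optimized at a cost that is independent of the population size and polynomial in the inverse accuracy?*

We give an exact answer. For monotone systems that forget at rate $e^{-\psi(t)}$, the dividing line is

$$\sum_{t\ge1}\frac{\psi(t)}{t^2}=\infty. \tag{1}$$

For instance, the rate $\exp(-t/\log t)$ permits estimation with $O(\varepsilon^{-2})$ calls. The rate $\exp(-t/(\log t)^{1.01})$ permits no polynomial bound at all.

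### 1.1. Main Contributions

#### 1.1.1. Theory.

We prove a criterion that turns forgetting into sparse dependence (Theorem 2). Under (1), the expected number of initial actions on which an agent's current action depends eventually falls below $1/2$. The time at which this happens is bounded independently of the network's size and shape. In particular, every forgetting rate that satisfies (1) improves to an exponential rate.

#### 1.1.2. Algorithms.

A backward simulation returns exact steady-state samples at constant expected cost per sampled agent (Theorem 1(i)). For monotone systems it uses only ordinary calls, with no access to seeds or token probabilities. For smooth responses we also show that the objective is smooth uniformly in $N$, and that an $\varepsilon$-stationary design in $d$ dimensions can be found with $O(d^2\varepsilon^{-6})$ calls (Theorem 3).

#### 1.1.3. Limits.

For every rate that violates (1), we construct systems that forget at that rate and defeat every algorithm (Theorem 1(ii)). Under geometric forgetting at rate $e^{-\delta t}$, the best constant cost per exact sample is $\exp(\exp(\Theta(1/\delta)))$ in the worst case (Corollary 1). Neither monotonicity nor the degree bound can simply be dropped (Proposition 1).

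### 1.2. Related Works

#### 1.2.1. Simulation Optimization with LLM Agents.

Following Wang and Zhang (2026), Jin and Gao (2026) reduce gradient variance by coupling the agents' draws, and Itkin (2026) studies inexpensive approximations of large agent societies. For general controlled Markov chains, Liu, Li, and Wai (2024) reach an $\varepsilon$-stationary point in $O(d^2\varepsilon^{-6}\log(1/\varepsilon))$ transitions. Each transition costs $N$ calls in our setting.

#### 1.2.2. Exact and Local Simulation.

Our sampler combines two known ideas. One is coupling from the past (Propp and Wilson 1996), used locally by van den Berg and Steif (1999). The other is the update support of Lubetzky and Sly (2013). What is new is the bound on its cost.

Earlier cost bounds are mainly of two kinds. The first requires correlations to decay faster than neighborhoods grow, as on lattices (van den Berg and Steif 1999, Anand and Jerrum 2022). The second requires a condition on the strength of interactions, such as high noise or a Dobrushin-like bound (Häggström and Steif 2000, Galves et al. 2013, Liu, Wang, and Yin 2025). For Gibbs distributions, recent preprints reach the tree uniqueness regime (arXiv:2612.19537) and systems with coupling independence (arXiv:2612.31093). Coupling independence, like Dobrushin's condition, bounds an influence summed over sites. In this paper, a bound on summed influence is the conclusion. The dynamics need not be reversible, and no formula for the stationary distribution is available.

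#### 1.2.3. Self-Improving Mixing Rates.

The closest precedent for Theorem 2 is due to Holley (1985). For translation-invariant, finite-range attractive systems on $\mathbb Z^D$, forgetting faster than $t^{-D}$ implies exponential forgetting. Such arguments compare the forgetting rate with the volume of a ball, so on networks of exponential growth they require a sufficiently fast exponential rate from the start. To our knowledge, the threshold (1) is new, as is the constant cost bound under geometric forgetting at an arbitrary rate.

Our proofs use the second-moment method, familiar from percolation on trees (Lyons 1990). The series in (1) also governs quasi-analytic classes of functions (Koosis 1988), although we use no result from that theory.

Section 2 defines the model, and Section 3 states the threshold theorem. Section 4 gives the algorithm and its application to optimization. Section 5 discusses the lower bounds, and Section 6 concludes. All proofs are in the supplemental material.

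## 2. Problem Formulation

### 2.1. Agents and Calls

There are $N$ agents with actions in $S=\{0,\dots,q-1\}$. For an LLM agent, the action is the value parsed from its reply. Agent $i$ reads a known set $\mathcal I(i)$ of agents, which may include itself. Given the state $\xi^{(t-1)}\in S^N$, the agents act independently, with

$$\xi_i^{(t)}\sim K_i^\theta\big(\cdot\mid \xi^{(t-1)}_{\mathcal I(i)}\big).$$

Here $\theta\in\mathbb R^d$ is the design, which we omit when it is fixed. The system has *degree* $k\ge2$ if every agent reads at most $k$ agents and is read by at most $k$ agents.

The kernels $K_i^\theta$ are unknown. A *call* specifies an agent $i$, a design $\theta$, and a context $x\in S^{\mathcal I(i)}$. It returns an independent draw from $K_i^\theta(\cdot\mid x)$.

A system is *monotone* if all its kernels are stochastically nondecreasing in the context, or all are stochastically nonincreasing. These two cases describe strategic complements and strategic substitutes.

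### 2.2. Steady-State Performance

The cost is an average of known local terms,

$$F(\theta;\xi)=\sum_j\omega_jF_j(\theta;\xi_{A_j}),\qquad |F_j|\le1,\quad |A_j|\le k,$$

where $\omega$ is a probability vector. The objective is $f(\theta)=\mathbb E_{\xi\sim\mu_\theta}F(\theta;\xi)$, where $\mu_\theta$ is the stationary distribution.

For a class of systems, consider algorithms that receive the network and the cost, and estimate $f$ to within $\varepsilon$ with probability at least $2/3$ on every system in the class. Let $Q(\varepsilon)$ be the infimum of their worst-case expected numbers of calls. The worst case ranges over all population sizes.

### 2.3. Two Measures of Forgetting

The first measure concerns the distribution of a single agent's action:

$$\operatorname{mix}(t)=\max_{i,x,x'}\big\|\mathbb P(\xi_i^{(t)}\in\cdot\mid\xi^{(0)}=x)-\mathbb P(\xi_i^{(t)}\in\cdot\mid\xi^{(0)}=x')\big\|_{\rm TV}.$$

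The second concerns common random numbers. A *table* for agent $i$ is a random function $\tau:S^{\mathcal I(i)}\to S$ such that $\tau(x)\sim K_i(\cdot\mid x)$ for every $x$. Two choices matter here.

- The *quantile table* is $\tau(x)=\min\{a:K_i(\{0,\dots,a\}\mid x)\ge U\}$, with a single $U$ uniform on $(0,1)$.
- If the simulator accepts a random seed, a *seeded table* is obtained by calling the agent on all contexts with the same seed. This takes at most $q^k$ calls.

Give each *node* $u=(i,t)$, $t\in\mathbb Z$, an independent table. Composing tables gives a random function $\Phi_{u,\ell}:S^N\to S$ that maps the state at time $t-\ell$ to the action at $u$. Its *support* $R_\ell(u)$ is the set of nodes $(j,t-\ell)$ such that changing coordinate $j$ alone changes the value of $\Phi_{u,\ell}$ at some state. A function of finitely many coordinates is determined by those in its support. Define

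$$\phi(\ell)=\max_u\mathbb P(R_\ell(u)\ne\varnothing),\qquad m_p(\ell)=\max_u\mathbb E|R_\ell(u)|^p\quad(p=1,2).$$

Thus $\phi(\ell)$ is the largest probability that an action still depends on the state $\ell$ rounds earlier. It is nonincreasing in $\ell$, and $\operatorname{mix}(\ell)\le\phi(\ell)$. For monotone systems with quantile tables, Lemma EC.2 gives the converse bound $\phi(\ell)\le(q-1)\operatorname{mix}(\ell)$.

## 3. The Threshold

A *rate* is a nonnegative, nondecreasing, unbounded function $\psi$ on the positive integers. For $B\ge1$, let $\mathcal M(k,q,B,\psi)$ be the class of monotone systems, of all sizes, with degree $k$, $q$ actions, and

$$\operatorname{mix}(t)\le Be^{-\psi(t)}\qquad\text{for all }t\ge1.$$

All logarithms are natural.

**Theorem 1.** *Let $\psi$ be a rate.*

*(i) Suppose that $\sum_t\psi(t)/t^2=\infty$. For all $k,q,B$ there are constants $L$ and $C$, depending only on $(k,q,B,\psi)$, with the following properties. Every system in $\mathcal M(k,q,B,\psi)$ has a unique stationary distribution $\mu$. For every set $A$ of agents and every initial state $x$,*

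$$\big\|\mathbb P(\xi_A^{(t)}\in\cdot\mid \xi^{(0)}=x)-\mu_A\big\|_{\rm TV}\le|A|\,2^{-\lfloor t/L\rfloor}. \tag{2}$$

*Moreover, an exact sample from the marginal $\mu_A$ can be drawn with at most $C|A|$ calls in expectation. In particular, $Q(\varepsilon)=O(\varepsilon^{-2})$.*

*The same conclusions hold for all systems of degree $k$ with $q$ actions, monotone or not, whose quantile tables satisfy $\phi(t)\le Be^{-\psi(t)}$. If seeds are available, it suffices that the seeded tables satisfy this bound.*

*(ii) Suppose that $\sum_t\psi(t)/t^2<\infty$. Then there is a constant $B$ such that, over $\mathcal M(2,2,B,\psi)$,*

$$\lim_{\varepsilon\downarrow0}\frac{\log Q(\varepsilon)}{\log(1/\varepsilon)}=\infty .$$

*This holds even if a call reveals the entire kernel of the called agent.*

Once the prefactor $B$ is large enough, there is therefore no intermediate polynomial regime. A forgetting rate either gives the cost of independent sampling, up to a constant factor, or gives no polynomial bound.

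## 4. Algorithm

### 4.1. Technical Challenges

Suppose that $\phi(t)\le Be^{-\delta t}$. Simulating all ancestors of an agent until the bias is below $\varepsilon$ can take order $\varepsilon^{-(\log k)/\delta}$ calls per sample. Randomized truncation (Glynn and Rhee 2014) removes the bias, but its usual analysis gives finite cost and variance only when $\delta>\log k$.

One can instead follow only the ancestors in the support. The immediate bound $m_1(t)\le k^t\phi(t)$ then leads to the same restriction. It leaves open the possibility that the support is usually empty but occasionally enormous. The main task is to exclude this possibility.

### 4.2. Backward Sampling

The *$\ell$-cone* of $u=(i,t)$ consists of the nodes $(j,t-s)$, $0\le s<\ell$, such that $j$ is reached from $i$ by following $s$ reading links. It has at most $k^\ell$ nodes, and their tables determine $\Phi_{u,\ell}$.

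**Algorithm 1 (Backward Sampling).** The input is a set $A$ of agents and a block length $L$.

1. Set $D_0=A\times\{0\}$ and $j=0$.
2. While $D_j\ne\varnothing$:
   - For each $u\in D_j$, draw the tables in its $L$-cone that have not yet been drawn, and compute $R_L(u)$ by enumeration.
   - Set $D_{j+1}=\bigcup_{u\in D_j}R_L(u)$, and increase $j$ by one.
3. For $l=j-1,\dots,0$, evaluate $\Phi_{u,L}$ for each $u\in D_l$. Use the actions already computed on $D_{l+1}$, and set all other arguments to $0$.
4. Return the actions on $D_0$.

Ordinary calls do not reveal the quantile table. In its place we use an *empirical table*: call the agent $M$ times on each context, and apply the quantile formula to the empirical distributions, with one independent uniform $U$. The expected empirical distribution is the true kernel, so this substitution introduces no bias for any $M$. The value of $M$ affects only whether and how quickly the algorithm stops.

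### 4.3. A Finite-Horizon Criterion

The algorithm is efficient when $m_1(L)\le1/2$. The next result derives this inequality from forgetting alone.

**Theorem 2.** *For every system of degree $k$, every choice of tables, and every integer $J\ge0$,*

$$\sum_{j=0}^J2^{-j}\log\frac1{\phi(2^j)}>53\log k\quad\Longrightarrow\quad m_1(2^J)\le\frac12 .$$

The proof rests on a law of large numbers. A support with at least $k^{4\ell}$ nodes splits into many independent parts over the next $\ell$ rounds, so it cannot grow much faster than $m_1(\ell)$ predicts. It is therefore not much larger than predicted even when it survives. Since it survives with probability at most $\phi(t)$, its mean at scale $t$ must fall short of the prediction from shorter scales. Each doubling of the time scale lowers the growth exponent by roughly $t^{-1}\log(1/\phi(t))$, and the exponent starts at no more than $\log k$.

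### 4.4. Design Optimization

Exact local samples remove both the burn-in and the factor $N$ from an evaluation of $f$. For optimization, we also need the curvature of $f$ to remain bounded as $N$ grows. Let $\mathcal N_\Theta(\theta)$ denote the normal cone of the feasible set $\Theta$ at $\theta$.

**Theorem 3.** *Under Assumptions 1–3 in the Appendix, $f$ has a Lipschitz gradient with a constant $L_f$ that is independent of $N$. For every $\varepsilon\in(0,1]$, there is an algorithm that makes at most $C'd^2\varepsilon^{-6}$ calls in expectation and returns $\hat\theta\in\Theta$ with*

$$\mathbb E\,\operatorname{dist}\big(0,\nabla f(\hat\theta)+\mathcal N_\Theta(\hat\theta)\big)^2\le\varepsilon^2 .$$

*The constants $L_f$ and $C'$ depend only on $(k,q,B,\psi)$ and the derivative bound $B_1$.*

The outer loop is a standard projected zeroth-order method (Flaxman et al. 2005, Ghadimi et al. 2016).

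**Remark 1.** We do not use the one-round perturbations of Wang and Zhang (2026), because they can miss delayed effects. Let agent 1 play $1$ with probability $\theta$, let agent 2 repeat agent 1's previous action, and take $F=\xi_2-\theta/2$. Then $f'(\theta)=1/2$. A one-round perturbation leaves $\xi_2$ unchanged, so their gradient estimator has mean $-1/2$. The identity between transient and steady-state gradients stated after their Assumption 6 is therefore an additional restriction. It does not follow from invariance.

## 5. Lower Bounds

The hard systems for Theorem 1(ii) are built from boxes. A box passes a signal from any of its many inputs to its outputs, but only when a rare coin switches it on. The coin makes the box forget. Since degrees are bounded, the coin's value must be carried across the box by agents that also forget. We therefore build both the box and its carrier from smaller boxes, and use redundant routes to compensate for their failures. The redundancy at time scale $T$ reduces the growth exponent of the number of inputs by roughly $\psi(T)/T$. When these losses are summable, the construction can continue indefinitely.

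For $\psi(t)=\delta t$, it can continue for order $1/\delta$ scales. This shows that the large constant in Theorem 1(i) is unavoidable in the worst case.

**Corollary 1.** *Let $C^*(\delta)$ be the infimum of the worst-case expected number of calls needed to sample one agent's stationary action exactly, over $\mathcal M(2,2,2,\psi)$ with $\psi(t)=\delta t$. Then $\log\log C^*(\delta)$ lies between two positive constant multiples of $1/\delta$ for all sufficiently small $\delta$.*

The structural hypotheses are also needed.

**Proposition 1.** *Fix $\gamma\in(0,1)$. Each of the following classes of binary systems has $Q(\varepsilon)=\Omega(\varepsilon^{-\log2/\log(1/\gamma)})$.*

*(a) Systems of degree four, not necessarily monotone, in which the laws of $\xi_A^{(t)}$ from any two initial states are within total variation $|A|\gamma^{t-1}$, for all $A$ and $t\ge1$.*

*(b) Monotone systems with $\phi(t)\le\gamma^{t-1}$ that have degree three, except that one agent may be read by everyone.*

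The exponent is arbitrarily large when $\gamma$ is close to one. Part (b) shows that a single public signal can destroy the guarantee.

## 6. Concluding Remarks

For monotone agents on bounded-degree networks, the series $\sum_t\psi(t)/t^2$ decides whether a forgetting rate guarantees inexpensive access to the steady state. When it diverges, exact sampling and design optimization have costs that do not depend on the population size.

These guarantees assume a known bound on forgetting, and their worst-case constants are very large. For a particular system, Algorithm 1 can use any $L$ with $m_1(L)\le1/2$, which may be much smaller than the value supplied by Theorem 2. We have not tested it on LLM agents.

Two questions remain open. The first is whether, for nonmonotone systems, it suffices that each fixed pair of initial states is forgotten under common random numbers. The second is what structure can replace a finite action set when agents exchange free text, so that tables cannot be enumerated.

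## Appendix. Assumptions for Design Optimization

**Assumption 1 (Feasible Set).** The set $\Theta\subset\mathbb R^d$ is nonempty, compact, and convex. The system and the cost of Section 2 are defined on $\Theta^+=\{\theta:\operatorname{dist}(\theta,\Theta)<1\}$, with a network that does not depend on $\theta$.

**Assumption 2 (Smooth Responses).** Each $K_i^\theta(a\mid x)$ and each $F_j(\theta;x)$ is twice continuously differentiable in $\theta\in\Theta^+$. Its first and second derivatives along every unit direction are at most $B_1$ in absolute value.

**Assumption 3 (Forgetting).** One of the hypotheses of Theorem 1(i) holds for all $\theta\in\Theta^+$, with the same $(k,q,B,\psi)$.

# Supplemental Material

## EC.1. Technical Lemmas

We use two consequences of the degree bound. First, $|R_\ell(u)|\le k^\ell$. Second, among nodes at the same time as $u$, at most

$$\sum_{s<\ell}k^{2s}\le k^{2\ell} \tag{EC.1}$$

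have an $\ell$-cone that meets the $\ell$-cone of $u$, counting $u$ itself. Indeed, such a node is reached from $u$ by $s$ backward steps followed by $s$ forward steps, for some $s<\ell$.

**Lemma EC.1.** *For all $t,\ell\ge1$:*

1. $m_1(t+\ell)\le m_1(t)\,m_1(\ell)$;
2. $m_2(t+\ell)\le m_1(\ell)^2\,m_2(t)+k^{4\ell}\sqrt{m_2(t)}$;
3. $m_1(t)^2\le\phi(t)\,m_2(t)$.

*Proof.* Fix $u$, and write $R=R_t(u)$ and $X_v=|R_\ell(v)|$. The action at $u$ is determined by the actions on $R$. Hence $R_{t+\ell}(u)\subseteq\bigcup_{v\in R}R_\ell(v)$, and

$$|R_{t+\ell}(u)|\le\sum_{v\in R}X_v .$$

The set $R$ depends on the tables of the last $t$ rounds. The variables $X_v$ depend on earlier tables, so they are jointly independent of $R$. Taking expectations proves part 1.

If the cones of $v$ and $v'$ are disjoint, then $\mathbb EX_vX_{v'}\le m_1(\ell)^2$. Otherwise, $X_vX_{v'}\le k^{2\ell}$. By (EC.1),

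$$\mathbb E\Big[\Big(\sum_{v\in R}X_v\Big)^2\,\Big|\,R\Big]\le m_1(\ell)^2|R|^2+k^{4\ell}|R| .$$

Part 2 follows because $\mathbb E|R|\le\sqrt{m_2(t)}$. Part 3 is the Cauchy–Schwarz inequality applied to $|R|\cdot\mathbf 1\{R\ne\varnothing\}$. ∎

**Lemma EC.2.** *For a monotone system with quantile tables, $\phi(t)\le(q-1)\operatorname{mix}(t)$. For any system, the laws of the empirical and quantile tables of an agent are within total variation $q^{k+1}/\sqrt M$.*

*Proof.* In a monotone system, the quantile tables are all nondecreasing or all nonincreasing. Hence $\Phi_{u,t}$ is monotone, in a direction that is not random. Let $Y$ be the difference between its values at the largest and smallest states. Then $Y$ is an integer of fixed sign, and $\Phi_{u,t}$ is constant exactly when $Y=0$. Therefore

$$\mathbb P(Y\neq0)\le|\mathbb EY|\le(q-1)\operatorname{mix}(t).$$

For the second claim, use the same $U$ in both tables. They can differ only if, for some context and some action, $U$ lies between the true and empirical distribution functions. There are at most $q^{k+1}$ such pairs, and each gap has expected length at most $1/\sqrt M$. ∎

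**Lemma EC.3.** *Suppose that $m_1(L)\le1/2$ under table laws $(\nu_i)$, and set $\eta=k^{-4L}/64$. Let $(\nu_i')$ be any laws on functions $S^{\mathcal I(i)}\to S$ with $\|\nu_i'-\nu_i\|_{\rm TV}\le\eta$. If Algorithm 1 draws its tables from $(\nu'_i)$, then the number $V$ of tables drawn satisfies*

$$\mathbb EV\le4k^L|A|,\qquad \mathbb Ee^{\eta V}\le e^{|A|}.$$

*Proof.* Couple the two laws optimally at each node. The tables differ somewhere in a given $L$-cone with probability at most $k^L\eta$. Under the new laws, $X_u=|R_L(u)|$ therefore has mean at most $1/2+k^{2L}\eta\le3/4$.

Stage $j$ uses tables at times that no earlier stage has used. Hence $\mathbb E|D_j|\le(3/4)^j|A|$. Since $V\le k^L\sum_j|D_j|$, the first bound follows.

For the second bound we use a coloring argument as in Janson (2004). Set $\chi=k^{2L}$ and $s=k^{-3L}/8$. By (EC.1), $D_j$ can be divided into $\chi$ classes, each with pairwise disjoint cones. We have $s\chi X_u\le1/8$, and $e^y\le1+7y/6$ on $[0,1/8]$. Conditional on the earlier stages, Hölder's inequality across the classes and independence within each class give

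$$\mathbb Ee^{s|D_{j+1}|}\le\prod_{u\in D_j}\big(\mathbb Ee^{s\chi X_u}\big)^{1/\chi}\le e^{(7/8)s|D_j|}.$$

Thus $\exp\big(s|D_j|+\frac s8\sum_{l<j}|D_l|\big)$ is a supermartingale. By monotone convergence, $\mathbb E\exp\big(\frac s8\sum_l|D_l|\big)\le e^{s|A|}$. The claim follows from $\eta k^L=s/8$ and $s\le1$. ∎

**Lemma EC.4.** *Let systems $\mathcal S_0,\mathcal S_1,\dots,\mathcal S_w$ have the same network and cost. Suppose that, for each $x\ge1$, $\mathcal S_x$ differs from $\mathcal S_0$ only in the kernel of an agent $i_x$, and that these agents are distinct. Suppose also that the steady-state cost of each such $\mathcal S_x$ differs from that of $\mathcal S_0$ by more than $2\varepsilon$. Then $Q(\varepsilon)\ge w/3$ for every class containing these systems, even if calls reveal kernels.*

*Proof.* Couple an algorithm's runs on $\mathcal S_0$ and $\mathcal S_x$ so that they agree until $i_x$ is called. Its output is within $\varepsilon$ of the cost of $\mathcal S_0$ with probability at least $2/3$ in the first run, and at most $1/3$ in the second. So on $\mathcal S_0$ it calls $i_x$ with probability at least $1/3$. Sum over $x$. ∎

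## EC.2. Proofs of the Upper Bounds

### EC.2.1. Proof of Theorem 2

Suppose that $m_1(2^J)>1/2$. By Lemma EC.1(1), $m_1(2^j)>1/2$ for all $j\le J$. Set

$$\kappa=8\log k,\qquad a_n=2^{-n}\log\big(1+m_1(2^n)^2\big)\ge0 .$$

If $z\ge\kappa2^n$, then $k^{4\cdot2^n}\le e^{z/2}$. Lemma EC.1(2) therefore gives

$$m_2(t)\le e^z\ \text{ and }\ z\ge\kappa2^n\quad\Longrightarrow\quad m_2(t+2^n)\le e^{z+2^na_n}. \tag{EC.2}$$

**Increasing block lengths.** Define $z_0=\kappa$, $n_0=0$, and

$$z_{j+1}=z_j+2^ja_{n_j},\qquad 
n_{j+1}=\begin{cases}n_j+1,& z_{j+1}\ge\kappa2^{n_j+1},\\ n_j,&\text{otherwise.}\end{cases}$$

By induction, $n_j\le j$ and $z_j\ge\kappa2^{n_j}$. Moreover,

$$m_2(2^j)\le e^{z_j}. \tag{EC.3}$$

For $j=0$, this holds because $m_2(1)\le k^2$. To pass from $j$ to $j+1$, apply (EC.2) with $n=n_j$ a total of $2^{j-n_j}$ times.

**Summation over scales.** Call $j$ an *advance* if $n_{j+1}=n_j+1$, and a *stall* otherwise. The values $n_j$ at different advances are distinct. At a stall,

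$$a_{n_j}\le2^{-j}z_{j+1}<2\kappa\,2^{-(j-n_j)} .$$

The nonnegative integer $j-n_j$ increases by one after a stall and is unchanged after an advance. Its values at different stalls are therefore distinct. It follows that

$$\sum_{j<J}a_{n_j}\le\sum_{n<J}a_n+4\kappa .$$

Since $z_j=\kappa+\sum_{l<j}2^la_{n_l}$, exchanging the order of summation gives

$$\sum_{j=0}^J2^{-j}z_j\le2\kappa+\sum_{l<J}a_{n_l}\le6\kappa+\sum_{n<J}a_n. \tag{EC.4}$$

**Comparison with forgetting.** For $j\le J$, use $m_1(2^j)>1/2$, Lemma EC.1(3), and (EC.3) to obtain

$$e^{2^ja_j}=1+m_1(2^j)^2\le5\,m_1(2^j)^2\le5\,\phi(2^j)\,e^{z_j}.$$

Hence $2^{-j}\log(1/\phi(2^j))\le2^{-j}z_j-a_j+2^{-j}\log5$. Sum over $j$ and apply (EC.4). The terms $a_n$ cancel, apart from $-a_J\le0$, and

$$\sum_{j=0}^J2^{-j}\log\frac1{\phi(2^j)}\le48\log k+2\log5\le53\log k .$$

This is the contrapositive of the theorem. ∎

### EC.2.2. Proof of Theorem 1(i)

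By Lemma EC.2, each hypothesis gives $\phi(t)\le qBe^{-\psi(t)}$ for the relevant tables. Since $\psi$ is nondecreasing,

$$\sum_{t\ge1}\frac{\psi(t)}{t^2}\le2\sum_{j\ge1}2^{-j}\psi(2^j).$$

The right side thus diverges. Choose $J$ such that

$$\sum_{j=0}^J2^{-j}\psi(2^j)>53\log k+2\log(qB), \tag{EC.5}$$

and set $L=2^J$. Theorem 2 gives $m_1(L)\le1/2$. By Lemma EC.1(1), $\phi(t)\le2^{-\lfloor t/L\rfloor}$.

The state space is finite, so a stationary distribution $\mu$ exists. Run one chain from $x$ and another from $\mu$, with the same tables. They agree on $A$ at time $t$ except with probability at most $|A|\phi(t)$. This proves (2). Taking $A$ to be all agents proves uniqueness.

Run Algorithm 1 with this $L$. Use seeded tables in the seeded case. Otherwise, use empirical tables with $M=\lceil q^{2k+2}/\eta^2\rceil$. By Lemmas EC.2 and EC.3, the algorithm stops almost surely, and its expected number of calls is at most

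$$4k^Lq^kM\,|A|. \tag{EC.6}$$

To see that the output is exact, imagine that tables have been drawn for all nodes at times $t\le0$. Each table has the correct law at every context and is independent of the earlier tables. The tables therefore generate the original Markov chain. If $D_j=\varnothing$, the output equals $\xi_A^{(0)}$ for every state at time $-jL$. Draw that state independently from $\mu$. The law of the output is then within total variation $\mathbb P(D_j\ne\varnothing)$ of $\mu_A$, and this probability tends to zero.

Finally, draw $j\sim\omega$, sample $\xi_{A_j}$, and evaluate $F_j$. The result is unbiased for $f$ and lies in $[-1,1]$. By Chebyshev's inequality, an average of $\lceil3/\varepsilon^2\rceil$ independent copies has the required accuracy. ∎

### EC.2.3. Proof of Theorem 3

**Complex perturbations.** Fix $\theta\in\Theta^+$, and let $\nu_i$ be table laws for which $m_1(L)\le1/2$. Fix $g:S^A\to[-1,1]$ with $|A|\le k$, and a multiple $t$ of $L$. Starting from the zero state, $\mathbb Eg(\xi_A^{(t)})$ is a polynomial in the kernel entries, obtained by summing over trajectories. Let $H(\Delta)$ be its value at $K^\theta+\Delta$, where the entries of $\Delta$ are complex and $\sum_a\Delta_i(a\mid x)=0$. Set $\|\Delta\|=\max_i\sum_{x,a}|\Delta_i(a\mid x)|$. We claim that

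$$|H(\Delta)|\le e^k\qquad\text{whenever }\|\Delta\|\le\eta. \tag{EC.7}$$

Let $\tau_{x,a}$ be the function that returns $a$ at context $x$ and $0$ elsewhere. Let $\sigma_i$ be the complex measure that assigns mass $\Delta_i(a\mid x)$ to $\tau_{x,a}$, summed over $(x,a)$. It has total mass zero and total absolute mass $\|\sigma_i\|\le\eta$. The marginal of $\nu_i+\sigma_i$ at context $x$ is $K_i^\theta(\cdot\mid x)+\Delta_i(\cdot\mid x)$. Along a trajectory, each table is evaluated at just one context. Hence $H(\Delta)$ is the integral of $g(\xi_A^{(t)})$ under the product of these complex table measures.

Run Algorithm 1 for at most $t/L$ stages, and give any remaining nodes the action $0$. This is a finite decision tree that computes $g(\xi_A^{(t)})$, up to a shift of time, for every assignment of tables. Unread tables integrate to one. So $H(\Delta)$ is a sum over leaves, each weighted by the product of the masses of the tables read on the way to it.

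The probability measure $\nu_i'=(\nu_i+|\sigma_i|)/(1+\|\sigma_i\|)$ is within total variation $\eta$ of $\nu_i$, and $|\nu_i+\sigma_i|\le(1+\eta)\nu_i'$. Lemma EC.3 now gives $|H(\Delta)|\le\mathbb E_{\nu'}(1+\eta)^V\le e^k$, which proves (EC.7).

**Smoothness.** Cauchy's estimates along complex lines give

$$|\mathrm DH(0)[\Delta]|\le e^k\|\Delta\|/\eta,\qquad |\mathrm D^2H(0)[\Delta,\Delta]|\le2e^k\|\Delta\|^2/\eta^2 .$$

The first two derivatives of $K^\theta$ along any unit direction have norm at most $q^{k+1}B_1$. Let $f_t(\theta)=\mathbb E_\theta F(\theta;\xi^{(t)})$, started from zero. The chain and product rules bound the gradient and the operator norm of the Hessian of $f_t$ on $\Theta^+$ by a constant $L_f\ge1$. This constant depends only on $(k,q,\eta,B_1)$.

By (2), $f_t\to f$ pointwise. Since $\Theta^+$ is convex, the Arzelà–Ascoli theorem shows that $f$ is continuously differentiable and that $\nabla f$ is $L_f$-Lipschitz.

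**Optimization.** Set $c=\varepsilon/(7L_f)$. At $\theta\in\Theta$, draw $u$ uniformly from the unit sphere. Let $Y\in[-1,1]$ be the unbiased estimate of $f(\theta+cu)$ from Section EC.2.2. By the divergence theorem, $\mathbb E[(d/c)Yu]$ is the average of $\nabla f$ over the ball of radius $c$ around $\theta$. It is therefore within $L_fc=\varepsilon/7$ of $\nabla f(\theta)$.

Let $G$ be the average of $b=\lceil49d^2/(c^2\varepsilon^2)\rceil$ independent copies of $(d/c)Yu$. The error $\zeta=G-\nabla f(\theta)$ satisfies $\mathbb E\|\zeta\|^2\le2\varepsilon^2/49$.

Update to $\theta'=\Pi_\Theta(\theta-G/(2L_f))$, and write $h=\theta'-\theta$. The projection satisfies $-G-2L_fh\in\mathcal N_\Theta(\theta')$, so $\langle G,h\rangle\le-2L_f\|h\|^2$. Smoothness then gives

$$f(\theta')\le f(\theta)-L_f\|h\|^2+\frac{\|\zeta\|^2}{2L_f},$$

$$\operatorname{dist}\big(0,\nabla f(\theta')+\mathcal N_\Theta(\theta')\big)\le3L_f\|h\|+\|\zeta\| .$$

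Perform $n=\lceil72L_f/\varepsilon^2\rceil$ updates, and return one of the updated points uniformly at random. Sum the first inequality using $|f|\le1$, and square the second. The expected squared distance is at most

$$\frac{36L_f}{n}+11\cdot\frac{2\varepsilon^2}{49}\le\varepsilon^2 .$$

The method uses $nb=O(L_f^3d^2\varepsilon^{-6})$ exact samples, each with constant expected cost. ∎

## EC.3. Proofs of the Lower Bounds

### EC.3.1. Proof of Theorem 1(ii)

**Circuits.** We use binary systems in which every agent has an integer level and reads only agents one level below it. Each agent is an OR of two agents, an AND of two agents, or a source. A source reads nobody, and is either a constant or an independent coin. These systems are monotone.

The action of an agent $v$ after $t$ rounds has a simple description. Write the initial state on the level $t$ below $v$, and evaluate every higher agent once, with independent coins. If all ancestors of $v$ lie above the starting level, the initial state is irrelevant. We call this a *full evaluation*. It gives the stationary law of the action of $v$.

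A *device* of width $w$ and depth $T$ is a piece of a circuit with $w$ ports and $w$ outputs. A *port* is a place to attach an outside agent at level $0$, which is then read by at most two agents of the device. The *outputs* are agents at level $T$ that no agent of the device reads. A device may contain agents at negative levels. Each agent is attached to at most one port, and every unused port receives its own constant-zero source. Levels are shifted as needed when devices are joined.

A device *connects* port $x$ to output $y$ if, in a full evaluation, $y$ equals $1$ when $x$ carries $1$ and all other ports carry $0$. This event depends only on the coins inside the device. By monotonicity, $y$ then equals $1$ whenever $x$ does.

**Parameters.** Let $T_0$ be a power of five, to be chosen below, and set $w_0=2^{T_0}$ and $p_0=1$. For $n\ge0$, let $r_n$ be the least power of two with $r_n\ge5/p_n$, and define

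$$T_{n+1}=5T_n+1,\qquad s_n=\frac{w_n}{r_n},\qquad w_{n+1}=s_n^5,\qquad p_{n+1}=\frac14\,p_n^4\,e^{-\psi(3T_{n+2})}.$$

Write $\lambda_n=\log(1/p_n)$ and $\beta_l=\psi(3T_{l+2})+\log4$. Then

$$\lambda_n=\sum_{l<n}4^{n-1-l}\beta_l,\qquad \sum_{l\le n}5^{-l}\lambda_l\le\sum_{l<n}5^{-l}\beta_l. \tag{EC.8}$$

We have $\log r_l\le\lambda_l+\log10$ and $3T_{l+2}\le5^{l+3}T_0$. Since $\frac54\log40<5$,

$$5^{-n}\log s_n=T_0\log2-\sum_{l\le n}5^{-l}\log r_l\ \ge\ T_0\log2-5-\sum_{l<n}5^{-l}\psi(5^{l+3}T_0). \tag{EC.9}$$

Convergence of $\sum_t\psi(t)/t^2$ and monotonicity of $\psi$ imply $\sum_j5^{-j}\psi(5^j)<\infty$. For $T_0=5^a$, the last sum in (EC.9) is at most $125T_0\sum_{j\ge a+3}5^{-j}\psi(5^j)$. Choose $a$ so large that the right side of (EC.9) is at least $T_0/2$ for every $n$. Then every $s_n$ is an integer, being a power of two greater than one. Moreover, (EC.8) shows that $\sum_n5^{-n}\lambda_n<\infty$. Thus

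$$\log w_n\ge5^nT_0/2,\qquad \lambda_n=o(5^n). \tag{EC.10}$$

We now construct a *box of order $n$*. It is a device of width $w_n$ and depth $T_n$ that connects any given port to any given output with probability at least $p_n$.

**Order zero.** Use $T_0$ levels of OR agents. Index each level, and the ports, by $\{0,1\}^{T_0}$. At level $l$, agent $x$ reads the two agents below it whose indices agree with $x$ outside coordinate $l$. Every output is the OR of all ports.

**The core.** Given the box of order $n$, label its ports and its outputs by $[s_n]\times[r_n]$, where $[s]=\{1,\dots,s\}$. A *core* has five layers of independent copies of this box. Layer $l$ contains a box

$$\mathsf B_l(y_1,\dots,y_{l-1},x_{l+1},\dots,x_5;\,c)$$

for every choice of four digits in $[s_n]$ and every $c\in[r_n]$.

For $l\le4$, attach output $(y_l,c')$ of $\mathsf B_l(y_{<l},x_{>l};c)$ to port $(x_{l+1},c)$ of $\mathsf B_{l+1}(y_{\le l},x_{>l+1};c')$. This is a bijection between the outputs of one layer and the ports of the next. For $x,y\in[s_n]^5$, port $x$ of the core is port $(x_1,1)$ of $\mathsf B_1(x_{>1};1)$, and output $y$ of the core is output $(y_5,1)$ of $\mathsf B_5(y_{<5};1)$. The core has width $w_{n+1}$ and depth $5T_n$.

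We claim that the core connects $x$ to $y$ with probability at least $p_n^2/2$. Each $\mathbf c=(c_2,c_3,c_4)\in[r_n]^3$ defines a route, where we set $c_0=c_1=c_5=c_6=1$. Let $E_l(\mathbf c)$ be the event that $\mathsf B_l(y_{<l},x_{>l};c_l)$ connects $(x_l,c_{l-1})$ to $(y_l,c_{l+1})$. Define

$$Z=r_n^{-3}\sum_{\mathbf c}\prod_{l=1}^5\frac{\mathbf 1_{E_l(\mathbf c)}}{\mathbb P(E_l(\mathbf c))}.$$

Different layers are independent, so $\mathbb EZ=1$. In the second moment, a layer contributes a factor of $1$ if the two routes use different boxes there, and at most $1/p_n$ if they use the same box. Hence

$$\mathbb EZ^2\le p_n^{-2}\Big(1+\frac1{r_np_n}\Big)^3\le2p_n^{-2}.$$

By Cauchy–Schwarz, $\mathbb P(Z>0)\ge p_n^2/2$. If $Z>0$, some route connects $x$ to $y$, which proves the claim.

**Order $n+1$.** The box of order $n+1$ has four parts:

- a *coin*, which equals $1$ with probability $e^{-\psi(3T_{n+2})}$;
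- a core called the *carrier*, with the coin attached to one port and zeros attached to the others;
- $w_{n+1}$ AND agents, where agent $x$ reads port $x$ of the new box and output $x$ of the carrier;
- a second core called the *body*, with AND agent $x$ attached to its port $x$.

The outputs of the body are the outputs of the box. The coin is at level $-5T_n$, the AND agents are at level $1$, and the outputs are at level $T_{n+1}$. By induction, a box of order $n$ lies between levels $-2T_n$ and $T_n$. Every agent reads at most two agents and is read by at most two.

The new box connects $x$ to $y$ if the coin equals $1$, the carrier connects the coin to its output $x$, and the body connects $x$ to $y$. These events are independent, so their joint probability is at least $e^{-\psi(3T_{n+2})}(p_n^2/2)^2=p_{n+1}$.

**Forgetting.** Form a system by attaching arbitrary constant sources to the ports of a box of any order. We show that it belongs to $\mathcal M(2,2,B,\psi)$ with $B=e^{\psi(3T_1)}$.

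Define the *main agents* of a box recursively. At order zero, they are all the OR agents. At order $n+1$, they are the box's own AND agents and the main agents of the boxes in the five layers of its body. Outputs are main agents. By induction, if evaluation starts below the ports of a box and all its ports carry $0$, then all its main agents equal $0$.

Say that a coin *guards* $v$ if $v$ equals $0$ whenever the coin equals $0$ and evaluation starts below the coin's level. Apply the preceding observation first to the carrier and then to the body. It shows that the coin of a box of order $l\ge1$ guards all main agents of that box. The coin lies at most $2T_l-1$ levels below each of them.

Sources forget in one round, so fix an agent $v$ that is not a source. Let $n(v)$ be the largest order of a box in which $v$ is a main agent. We need two facts.

*(a) For each $1\le l\le n(v)$, the coin of some box of order $l$ guards $v$ and lies at most $2T_l$ levels below it.* If $v$ is an OR agent, it is a main agent of boxes of all these orders. If $v$ is one of the AND agents introduced at order $j$, the same is true for $j\le l\le n(v)$. For $l<j$, use the carrier output read by $v$. That agent is an output of boxes of every order below $j$, and $v$ equals $0$ whenever it does.

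*(b) Every ancestor of $v$ is at most $3T_{n(v)+1}$ levels below it.* By maximality, the box of order $n(v)$ containing $v$ is either the outermost box or part of the carrier of a box of order $n(v)+1$. In the first case, all ancestors lie in the outermost box or at its ports. In the second, they lie in the enclosing box of order $n(v)+1$. The bound on the levels of a box gives the claim.

We now bound the dependence of $v$ on the initial state after $t$ rounds. If $t\le3T_1$, then $Be^{-\psi(t)}\ge1$ and there is nothing to prove. If $t>3T_{n(v)+1}$, there is no dependence, by (b). Otherwise, choose $1\le l\le n(v)$ with $3T_l<t\le3T_{l+1}$. By (a), $v$ equals $0$ for every initial state, except with probability at most

$$e^{-\psi(3T_{l+1})}\le e^{-\psi(t)} .$$

This proves $\operatorname{mix}(t)\le Be^{-\psi(t)}$.

**Query cost.** Use a box of order $n$, and let the cost be the action of one fixed output. Let $\mathcal S_0$ have zeros at all ports. Let $\mathcal S_x$ have a constant $1$ at port $x$ and zeros elsewhere. The steady-state cost is $0$ in $\mathcal S_0$ and at least $p_n$ in each $\mathcal S_x$. Lemma EC.4 gives

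$$Q(\varepsilon)\ge w_n/3\qquad\text{for }\varepsilon\le p_n/3. \tag{EC.11}$$

The sequence $p_n$ decreases to zero. For small $\varepsilon$, choose $n$ with $p_{n+1}/3<\varepsilon\le p_n/3$. By (EC.10),

$$\frac{\log Q(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{5^nT_0/2-\log3}{\lambda_{n+1}+\log3}\longrightarrow\infty .\qquad∎$$

### EC.3.2. Proof of Corollary 1

For the upper bound, (EC.5) holds with $J=O(1/\delta)$. The cost (EC.6) is $e^{O(L)}$, where $L=2^J$.

For the lower bound, use the construction of Section EC.3.1 with $\psi(t)=\delta t$ and $T_0=125$, and stop at order $n=\lfloor1/(1000\delta)\rfloor$. Up to this order, the right side of (EC.9) is at least

$$125\log2-5-15625\,\delta n>T_0/2 .$$

So the construction is valid, and $\log w_n\ge62\cdot5^n$. For small $\delta$, its prefactor $e^{3\delta T_1}$ is at most $2$, and (EC.8) gives $\lambda_n\le15625\,\delta\,5^n+4^n\le2\cdot5^n$.

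An average of $\lceil9/p_n^2\rceil\le10/p_n^2$ exact binary samples has error at most $p_n/3$ with probability at least $3/4$. By (EC.11),

$$C^*(\delta)\ge\frac{w_np_n^2}{30}\ge\frac{\exp(58\cdot5^n)}{30}.\qquad∎$$

### EC.3.3. Proof of Proposition 1

Both examples use a complete binary tree of height $h$, whose leaves are constant sources. The cost is the action of the root. We show that changing one leaf from $0$ to $1$, with all other leaves equal to $0$, changes the steady-state cost by $\gamma^h$. Lemma EC.4 then gives $Q(\varepsilon)\ge2^h/3$ whenever $\gamma^h>2\varepsilon$. Taking the largest such $h$ proves the bound.

**(a)** We use additive masking, as in private circuits (Ishai et al. 2003). Arrange each level above the leaves in a row. For each consecutive pair in a row, add a fair coin that both agents read. Each agent in the row plays the sum modulo two of its two children and its adjacent coins. The first agent in each row also flips its result, independently, with probability $(1-\gamma)/2$. The degree is at most four.

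The coins cancel in the parity of a row. That parity therefore equals the parity of the row below in the previous round, plus one independent flip. At any time $t\ge2$, the rows are independent, and each is uniform given its parity. The current coins are independent of the rows. The laws of a row's parity from two initial states are within total variation $\gamma^t$. Since $A$ meets at most $|A|$ rows, the required mixing bound holds for $t\ge2$, and it is trivial for $t=1$.

In steady state, the root equals the parity of the leaves with probability $(1+\gamma^h)/2$. Changing one leaf thus changes its mean by $\gamma^h$.

**(b)** Add one public coin that equals $1$ with probability $\gamma$. Each internal agent plays the AND of this coin and the OR of its two children. An agent fewer than $t$ levels above the leaves does not depend on the initial state at time $t$. Any other agent depends on it only if the public coin equals $1$ in all of the rounds $1,\dots,t-1$. Hence $\phi(t)\le\gamma^{t-1}$.

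The stationary mean of the root is $0$ if all leaves equal $0$, and $\gamma^h$ if one leaf equals $1$. ∎
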